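# Delay Jitter Can Make ARock's Two ADMM Algorithms Diverge at Arbitrarily Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARock framework of Peng, Xu, Yan, and Yin yields two asynchronous ADMM algorithms for convex consensus optimization. One runs on a network, and the other keeps a cached average in shared memory. We show that neither has a problem-independent safe constant step size when the updated variable is read fresh and the other inputs are delayed. The example is a feasibility problem with two lines in the plane, whose angle depends on the step size. A single delay switches between 0 and 1, independently of the agent activations, and the iterates grow exponentially with probability one. This happens on every connected network with at least three agents at every step size in $(0,2)$. It also happens in shared memory at every step size that the ARock bound allows.

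We then determine how much of the theory can be recovered. With $m$ agents, activation-independent delays at most $\tau$, and a global error bound with constant $\mu$, step sizes of order $\min\{1,\mu m/\tau\}$ give linear convergence. For small $\mu$ and large $m$, this order is optimal in shared memory ($m$ even) and on stars ($m$ odd).

## 1 Introduction

Asynchronous algorithms let agents compute with out-of-date information instead of waiting. Their analyses usually conclude that a bounded delay is harmless once the step size is small enough. This paper shows that the conclusion can fail for ADMM, even when the delay is at most one iteration.

Let $f_1,\dots,f_m$ be closed proper convex functions on $\mathbb R^n$, and consider minimizing $\sum_i f_i(x)$. Peng, Xu, Yan, and Yin [13, Section 2.6] derive two algorithms for this problem from their framework ARock. We state them after rescaling the variables (Appendix A). Fix a penalty $\gamma>0$ and a step size $\eta\in(0,2)$. Iteration $k$ activates agent $i=i_k$, where the $i_k$ are independent and uniform on $\{1,\dots,m\}$.

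**Network iteration** ([13, Algorithm 5]). The agents form a connected graph with edge set $E$. Agent $i$ owns a variable $z_{ij}$ for each neighbor $j$. From the received values $\hat z_{ji}=z_{ji}^{k-d_{ji}(k)}$, it computes
$$
x^k=\arg\min_x\ f_i(x)+\frac\gamma2\sum_{j\sim i}\|x-\hat z_{ji}\|^2,\qquad
z_{ij}^{k+1}=z_{ij}^k+\eta\Big(x^k-\frac{z_{ij}^k+\hat z_{ji}}2\Big)\quad(j\sim i).\tag{1}
$$

**Cached iteration** ([13, Algorithm 4]). Memory holds $z_1,\dots,z_m$ and, separately, their average $\bar z$. From the value $\hat y=\bar z^{k-d(k)}$ read for the average, the update is
$$
x^k=\operatorname{prox}_{f_i/\gamma}(2\hat y-z_i^k),\qquad z_i^{k+1}=z_i^k+\eta\,(x^k-\hat y).\tag{2}
$$

All other variables are unchanged. Throughout, the delays lie in $\{0,\dots,\tau\}$, the entire delay process is independent of $(i_k)_{k\ge0}$, and $z^k=z^0$ for $k<0$.

The step size condition of [13] is $\eta<(1+2\tau/\sqrt m)^{-1}$, whatever the functions $f_i$. Our results are Theorems 2–4. Here is a shortened version.

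**Theorem 1.**

1. *Consider (1) with $m\ge3$ and $\eta\in(0,2)$, or (2) with $m\ge2$ and $0<\eta\le(1+2/\sqrt m)^{-1}$. There are a feasibility problem with two intersecting lines in $\mathbb R^2$, a starting point, and a delay process with $\tau=1$ for which $\|z^k\|$ grows exponentially almost surely.*
2. *Under a global error bound with constant $\mu\in(0,1]$, both iterations converge linearly in mean square if $\eta\le\min\{1,\mu m/(200\tau)\}$.*
3. *For small $\mu$ and large $m$, the order $\mu m/\tau$ cannot be improved for (2) with $m$ even, or for (1) on a star with $m$ odd.*

### 1.1 On the independence assumption

Theorem 1 does not contradict the abstract convergence theorem of [13]. That theorem needs one delayed vector $\hat z^k$, independent of $i_k$, at which every possible update is evaluated.

In (1), the variable $z_{12}$ is fresh when its owner uses it and stale when agent 2 uses it. Thus the vector read depends on $i_k$, even if the delays are deterministic. In (2), the block and the average are separate memory locations. Without a lock covering both, a reader can see an update in one and miss it in the other.

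Such executions are permitted by the descriptions of the two algorithms in [13]. We show that no sharper analysis can cover them with a problem-independent constant step size.

### 1.2 Related work

**Fixed-point iterations.** Hannah and Yin [11] extended ARock to unbounded delays. Feyzmahdavian and Johansson [9] reduced its slowdown on pseudo-contractions to $1+O(\tau/m+\sqrt{\tau/m})$; our estimate (12) is of the same kind. Wu et al. [15] obtained delay-free parameters, including for ADMM, when a worker reads the whole vector consistently. These analyses all use a read that is independent of the selected block.

**Optimization.** Independence assumptions have been removed for coordinate descent [6, 14], where objective values serve as a Lyapunov function. Without such a function, errors enter the distance to the solution at first order. Chow, Wu, and Yin [7] meet this difficulty for cyclic updates, and use diminishing steps or quasi-strong monotonicity.

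**Asynchronous splitting.** Bastianello et al. [2] prove convergence of a related network ADMM under packet losses that are independent over time. They remark that the ARock proof relies on common memory. Chang et al. [5] analyze a master–worker ADMM for smooth local costs and warn that a small change of implementation can destroy convergence. Projective splitting tolerates bounded delays [8], so our obstruction concerns (1) and (2), not the problem class. We know of no earlier divergence proof for these iterations at arbitrarily small step sizes.

**Others.** Douglas–Rachford splitting rotates slowly on nearly parallel subspaces [3]. In teleoperation, wave variables conserve energy under a constant delay [1] but not under a varying one [12]. Our example combines these two facts through the classical mechanism of parametric resonance.

### 1.3 Contributions

- We prove almost sure divergence with one delayed link, or one delayed cache, and the smallest nonzero delay bound. The delay is a two-state Markov chain that never observes the iterates.
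- We identify the cause. Under either constant delay, the iterates travel slowly around an ellipse. The two ellipses have different shapes, and switching between them outweighs the damping.
- In the settings of Theorem 1(3), we determine the best worst-case iteration complexity over constant step sizes. It is $\Theta\big((m\mu^{-2}+\tau\mu^{-3})\log(1/\varepsilon)\big)$.

### 1.4 Notation and background

Put $\alpha=\eta/2$ and $\beta=\alpha/m$. Let $U_i$ be the orthogonal projection onto the variables of agent $i$. For a random vector, $\|X\|_s=(\mathbb E\|X\|^s)^{1/s}$. The symbol $\mathbb E_k$ denotes conditioning on the delays and on $i_0,\dots,i_{k-1}$.

We use two published results.

- **Burkholder's inequality** [4], combined with Minkowski's inequality. Martingale differences $X_j$ in a Euclidean space satisfy $\|\sum_jX_j\|_s\le C(\sum_j\|X_j\|_s^2)^{1/2}$ for $s\ge2$, with $C$ depending only on $s$ and the dimension.
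- **Furstenberg's theorem** [10]. Let $H_1,H_2,\dots$ be bounded i.i.d. matrices in $SL_2(\mathbb R)$. Suppose the closed group generated by their support is noncompact and preserves no finite union of lines. Then $\lim_j j^{-1}\mathbb E\log\|H_j\cdots H_1\|>0$.

## 2 The iterations and the example

### 2.1 A common form

For (1), define $(Wz)_{ij}=z_{ji}$ and $(Ra)_{ij}=2x_i-a_{ij}$, where $x_i$ minimizes $f_i(x)+\frac\gamma2\sum_{j\sim i}\|x-a_{ij}\|^2$. For (2), define $Pz=(\bar z,\dots,\bar z)$, $W=2P-I$, and $(Ra)_i=2\operatorname{prox}_{f_i/\gamma}(a_i)-a_i$.

In both cases $R$ is a reflected proximal map and $W$ is an orthogonal involution. Hence $T=RW$ is nonexpansive. Put $S=I-T$. Both iterations read
$$
z^{k+1}=z^k-\alpha U_{i_k}r^k,\qquad r^k=z^k-T(z^k+e^k),\qquad e^k=-\sum_cB_c\big(z^k-z^{k-d_c(k)}\big).\tag{3}
$$
For (1), $c$ ranges over the directed links and $B_{ij}$ is the projection onto $z_{ij}$. For (2), there is one term, with $B=2P$.

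**Lemma 1 (Fundamental inequality).** *For every $z^*\in\operatorname{Fix}T$,*
$$
\mathbb E_k\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\beta(1-\alpha)\|r^k\|^2+\beta\big(\|z^k+e^k-z^*\|^2-\|z^k-z^*\|^2\big).
$$

*Proof.* The left side equals $\|z^k-z^*\|^2-2\beta\langle r^k,z^k-z^*\rangle+\alpha\beta\|r^k\|^2$. Nonexpansiveness gives $\|z^k-r^k-z^*\|^2\le\|z^k+e^k-z^*\|^2$. Expand this inequality and substitute. ∎

**Remark 1.** In (1), the last term telescopes if each link has a constant delay. Hence $\mathbb E\|z^k\|^2$ is bounded for all constant delays and all $\eta\in(0,2)$, provided $\operatorname{Fix}T\neq\emptyset$. The divergence below is caused by variation of the delay.

### 2.2 Two lines in the plane

Let $\ell_\theta$ be the span of $(\cos\theta,\sin\theta)$, and let $Q_\theta$ be the projection onto it. Let $f_1$ be the indicator function of $\ell_\theta$, and let every other $f_i$ be the indicator function of $\ell_0$.

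On a network, assume $m\ge3$ and write $\nu_i$ for the degree of agent $i$. Label the agents so that agent 1 has minimum degree and agent 2 is its neighbor. Only $z_{12}$ is delayed. In both cases, (3) then has a single matrix $B$ and a single delay $d(k)$.

Write $z=(u,v)$ for the first and second planar components. On an edge not containing agent 1, the scalars $v_{ij},v_{ji}$ neither affect nor depend on any other variable. We discard them, and let $\mathcal Z$ be the space of the remaining variables.

The operator $T=T_\theta$ is an orthogonal matrix on $\mathcal Z$, smooth in $\theta$. Let $T'$ be its derivative at $0$. Put $F_0=\ker S_0$, with orthogonal projection $\Pi_0$. For $d\in\{0,1\}$, define $M_d=I+\beta d\,\Pi_0B$ on $F_0$.

**Lemma 2.** *There is an orthogonal decomposition $F_0=F\oplus F_*$ with $\dim F=2$ and the following properties. Here $\Pi$ is the projection onto $F$, and $J$ is a quarter turn of $F$.*

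1. *$S_\theta F_*=0$ for every $\theta$, and $\Pi_0T'=\kappa J$ on $F$ for some $\kappa>0$.*
2. *The matrix $\Lambda_d=\Pi M_d^{-1}|_F$ is symmetric positive definite. Moreover, $\Lambda_0=I$, and $\Lambda_1$ is not a multiple of $I$.*
3. *Put $A_i=I-\alpha U_iS_0$. If $\Pi z=\Pi A_iz=\Pi A_iA_jz=0$ for all $i,j$, then $z\in F_*$.*

*Proof.* We take $F=\operatorname{span}(\xi_1,\xi_2)$, where $\xi_1$ is the unit vector along $(\mathbf 1,0)$ and $\xi_2$ is defined below.

For (2), $S_0(u,v)=(2(u-Pu),2Pv)$. Let $\xi_2$ be the unit vector with $u=0$ and $v$ along $(m-1,-1,\dots,-1)$. Then $F_*=\{u=0,\ v_1=0,\ \sum_iv_i=0\}$.

For (1),
$$
(S_0u)_{ij}=u_{ij}+u_{ji}-\frac2{\nu_i}\sum_{l\sim i}u_{li},\qquad(S_0v)_{ij}=v_{ij}+v_{ji}.
$$
Call $u$ a circulation if it is antisymmetric and sums to zero at every vertex. By connectivity, $z\in F_0$ exactly when $u$ is a constant plus a circulation and $v$ is antisymmetric. Let $\xi_2$ have $u=0$ and $v_{1j}=-v_{j1}=(2\nu_1)^{-1/2}$. Then $F_*$ consists of the pairs with $u$ a circulation, $v$ antisymmetric, and $\sum_jv_{1j}=0$.

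*Part 1.* The vector $(T_\theta-T_0)z$ depends only on the point that agent 1 projects onto its line. This point is $\nu_1^{-1}\sum_jz_{j1}$ or $2\bar z-z_1$, and it vanishes on $F_*$. Thus $S_\theta F_*=0$.

Differentiating $\|T_\theta z\|^2=\|z\|^2$ shows that $\Pi_0T'$ is skew on $F_0$. It vanishes on $F_*$, so it equals $\kappa J$ on $F$, where $J\xi_1=\xi_2$. The only nonzero entries of $T'\xi_1$ are the $v$-entries of agent 1, and they are positive. Hence $\kappa=\langle\xi_2,T'\xi_1\rangle>0$.

*Part 2.* Only the last claim needs proof. For (2), $\Lambda_1=\operatorname{diag}((1+2\beta)^{-1},1)$. For (1), $B$ has rank one on each planar component. Let $g$ be the coordinate vector of $u_{12}$. The Sherman–Morrison formula gives
$$
I-\Lambda_1=\operatorname{diag}\Big(\frac{\beta}{2|E|(1+\beta\|\Pi_0g\|^2)},\ \frac{\beta}{2\nu_1(1+\beta/2)}\Big).
$$
The entries differ because $2|E|\ge3\nu_1>2\nu_1(1+\beta/2)$.

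*Part 3.* The hypothesis gives $\Pi U_iS_0z=0$ and $\Pi U_iS_0U_jS_0z=0$. It suffices to deduce $S_0z=0$.

For (2), pairing the first identity with $\xi_1$ gives $S_0u=0$. Pairing it with $\xi_2$ gives $Pv=0$.

For (1), pairing the first identity with $\xi_2$, for $i\sim1$, gives $S_0v=0$. Next, $\langle\xi_1,U_iS_0z'\rangle$ is a positive multiple of $\sum_{l\sim i}(u'_{il}-u'_{li})$. For $z'=U_jS_0z$ with $j\sim i$, this sum is $-(S_0u)_{ji}$. The second identity therefore gives $S_0u=0$. ∎

Define $K_d=\beta\kappa\Lambda_dJ$. Both matrices have zero trace and positive determinant, so each $(e^{tK_d})_{t\in\mathbb R}$ is a bounded subgroup of $SL_2(\mathbb R)$. The matrix $K_0$ generates the rotations, whereas $K_1$ is not skew.

## 3 Divergence and convergence

### 3.1 Almost sure divergence

**Assumption 1.** The problem is that of Section 2.2. For (1), $m\ge3$ and $0<\eta<2$. For (2), $m\ge2$ and $0<\eta\le(1+2/\sqrt m)^{-1}$.

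In this subsection $\theta>0$ is sufficiently small, and $L=\log(1/\theta)$. Positive constants $c,C$ may depend on $m$, the graph, and $\eta$, but not on $\theta$. Put
$$
p=\Pi z,\qquad q=(I-\Pi_0)z,\qquad[z]=\operatorname{dist}(z,F_*)=(\|p\|^2+\|q\|^2)^{1/2},\qquad\Delta^k=z^k-z^{k-1}.
$$

The first lemma limits the effect of an unlucky activation sequence.

**Lemma 3.** *Under Assumption 1, suppose $d(0)=0$, all $d(k)\in\{0,1\}$, and $[z^0]>0$. For every activation sequence and every $N$,*
$$
\big|\log[z^N]-\log[z^0]\big|\le CLN.
$$

*Proof.* The linear map $A:z^0\mapsto z^N$ fixes $F_*$ pointwise and has norm at most $C^N$. It suffices to prove $\|A^{-1}\|\le(C/\theta^2)^N$.

For (1), the delay has an effect only if $d(k)=1$ and $(i_{k-1},i_k)=(1,2)$. Such pairs of iterations do not overlap. Thus $A$ is a product of bounded matrices of the forms $I-\alpha U_iS_\theta$ and $I-\alpha(U_1+U_2)S_\theta$.

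Since $U_iT_\theta U_i=0$, the determinant of the first form is a power of $1-\alpha$. By a Schur complement and the identity $\det(I-XY)=\det(I-YX)$, that of the second is a power of $1-\alpha$ times
$$
\det\Big(I_2-\lambda\big(\tfrac2{\nu_1}Q_\theta-I_2\big)\big(\tfrac2{\nu_2}Q_0-I_2\big)\Big)=\text{const}+\frac{4\lambda}{\nu_1\nu_2}\sin^2\theta,\qquad\lambda=\frac{\alpha^2}{(1-\alpha)^2}.
$$
Whether or not the constant vanishes, this has absolute value at least $c\theta^2$ for small $\theta$. Cramer's rule gives the bound.

For (2), put $t=m^{-1/2}$. We prove $t\|\Delta^k\|\le\|z^k\|$ by induction, starting from $\Delta^0=0$. Let $i=i_k$, let $Q$ project onto the line of agent $i$, and put $\delta=z_i^{k+1}-z_i^k$ and $b=\bar z^k-\hat y$. By the induction hypothesis,
$$
\|b\|\le t^2\|\Delta^k\|\le t(\|z^{k+1}\|+\|\delta\|).
$$
Substituting $z_i^k=z_i^{k+1}-\delta$ and $\hat y=\bar z^{k+1}-t^2\delta-b$ into (2) gives
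$$
\big[(\eta^{-1}-1+t^2)Q+(\eta^{-1}-t^2)(I-Q)\big]\delta=-\tfrac12(S_\theta z^{k+1})_i-(2Q-I)b.
$$
Since $t^2\le1/2$ and $\eta^{-1}\ge1+2t$, we obtain
$$
(2t+t^2)\|\delta\|\le(1+t)\|z^{k+1}\|+t\|\delta\|.
$$
This says $t\|\delta\|\le\|z^{k+1}\|$, which closes the induction. Consequently $\|z^k\|\le(1+\sqrt m)\|z^{k+1}\|$. ∎

The next lemma describes a run of constant delay. Put $w^k=(q^k,\Delta^k)$.

**Lemma 4 (Averaging).** *Under Assumption 1, there are $s\in(2,3]$ and $\rho\in(0,1)$, independent of $\theta$, with the following property. Suppose $d(k)=d\in\{0,1\}$ for $0\le k<N$, where $1\le N\le\theta^{-3/2}$. Allow arbitrary initial data $z^0,\Delta^0$, and put $X=\|p^0\|+\|w^0\|$. Then*
$$
\|w^N\|_s\le C(\rho^N\|w^0\|+\theta X),\tag{4}
$$
$$
\|p^N-e^{N\theta K_d}p^0\|_s\le C(\|w^0\|+\theta\sqrt N\,X).\tag{5}
$$
*If $d=0$, then also*
$$
\|\mathbb Ep^N-e^{N\theta K_0}p^0\|\le C\sqrt\theta\,X.\tag{6}
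$$

*Proof.* By (3) and Lemma 2(1),
$$
\Delta^{k+1}=-\alpha U_{i_k}\big(S_\theta(p^k+q^k)+d\,T_\theta B\Delta^k\big).\tag{7}
$$

*Step 1: the case $\theta=0$.* Here $w^{k+1}=D_{i_k}w^k$ for fixed matrices $D_i$, and we may take $z^0=q^0$. Apply Lemma 1 with $z^*=0$. Its last bracket vanishes if $d=0$. If $d=1$, it equals
$$
\|Bz^{k-1}\|^2-\|Bz^k\|^2\quad\text{for (1)},\qquad 2\|Pz^{k-1}\|^2-2\|Pz^k\|^2+2\|P\Delta^k\|^2\quad\text{for (2)}.
$$
For (2), we have $\mathbb E\|P\Delta^k\|^2=\beta^2\mathbb E\|r^{k-1}\|^2$ when $k\ge1$, and $2\beta^2<1-\alpha$. Summation therefore gives $\sum_k\mathbb E\|r^k\|^2\le C\|w^0\|^2$ in every case.

We have $\|\Delta^{k+1}\|\le\|r^k\|$ and $\|S_0q^k\|\le\|r^k\|+2\|\Delta^k\|$, and $S_0$ is invertible on $F_0^\perp$. Hence $\sum_k\mathbb E\|w^k\|^2<\infty$ for every $w^0$.

It follows that $\mathbb E\|D_{i_{k-1}}\cdots D_{i_0}\|^2<1$ for some $k$. By continuity, this remains true with an exponent $s$ slightly larger than 2, which we choose to work for both values of $d$. Independence and submultiplicativity yield $\|D_{i_{k-1}}\cdots D_{i_0}\|_s\le C\rho_0^k$ for all $k$, with $\rho_0<1$.

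*Step 2: the variable $w$.* For $\theta>0$, (7) gives
$$
w^{k+1}=D_{i_k}w^k+O\big(\theta(\|p^k\|+\|w^k\|)\big).
$$
Each error term is independent of the later activations. With $Y=\max_{k\le N}\|p^k\|_s$, we get
$$
\|w^k\|_s\le C\rho_0^k\|w^0\|+C\theta\sum_{j<k}\rho_0^{k-1-j}(Y+\|w^j\|_s).
$$
Fix $\rho\in(\rho_0,1)$. For small $\theta$, induction gives
$$
\|w^k\|_s\le C(\rho^k\|w^0\|+\theta Y)\qquad(k\le N).\tag{8}
$$

*Step 3: the variable $p$.* Define
$$
y^k=\Pi M_d^{-1}\Pi_0\big(z^k+\beta d\,Bz^{k-1}\big).
$$
Then $y^k=p^k+O(\|w^k\|)$, and $y^k=p^k$ if $d=0$. Since $\Pi_0T_0=\Pi_0$, (7) and Lemma 2(1) give
$$
\mathbb E_k\Pi_0\Delta^{k+1}=\beta\kappa\theta Jp^k-\beta d\,\Pi_0B\Delta^k+O(\theta\|w^k\|+\theta^2\|p^k\|).
$$
The middle term cancels in $y^{k+1}-y^k$. Therefore
$$
y^{k+1}=e^{\theta K_d}y^k+\chi^k+O(\theta\|w^k\|+\theta^2\|p^k\|),\tag{9}
$$
where $\chi^k$ is a martingale difference with $\|\chi^k\|\le C(\|w^k\|+\theta\|p^k\|)$.

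Multiply (9) by the uniformly bounded matrix $e^{-(k+1)\theta K_d}$ and sum. By (8) and Burkholder's inequality, the martingale part has $L^s$ norm at most $C(\|w^0\|+\theta\sqrt N\,Y)$. The remainders contribute at most $C(\theta\|w^0\|+N\theta^2Y)$. Thus
$$
\|p^k-e^{k\theta K_d}p^0\|_s\le C(\|w^0\|+\theta\sqrt N\,Y)\qquad(k\le N).
$$
Since $\theta\sqrt N\le\theta^{1/4}$, this implies $Y\le CX$, and (4) and (5) follow. For $d=0$, taking expectations removes the martingale part and proves (6). ∎

We now specify the delay.

**Assumption 2.** $d(0)=0$, and at each iteration $d(k)$ switches between 0 and 1 with probability $\theta$, independently of everything else.

The lengths $N_1,N_2,\dots$ of the runs of constant delay are then i.i.d. geometric. As $\theta\to0$, $\theta N_j$ converges in distribution to a standard exponential variable. This leads us to i.i.d. copies $H_j$ of $e^{t_1K_1}e^{t_0K_0}$, where $t_0,t_1$ are independent standard exponentials.

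The closed group generated by their support contains all rotations, so it preserves no finite union of lines. It also contains a nonorthogonal matrix. By polar decomposition, it contains a positive definite matrix other than $I$ with determinant one, so it is noncompact. Furstenberg's theorem applies.

The rightmost factor of $H_j\cdots H_1$ is an independent rotation whose angle modulo $2\pi$ has bounded density. Since $\log|\cos|$ is integrable, every unit vector $p$ satisfies
$$
\mathbb E\log\|H_j\cdots H_1p\|\ge\mathbb E\log\|H_j\cdots H_1\|-C.
$$
Fix $j=n_0$ for which the right side is at least 4.

A *round* consists of $2n_0$ consecutive runs. For the first round, put
$$
N=N_1+\dots+N_{2n_0},\qquad H=e^{\theta N_{2n_0}K_1}\cdots e^{\theta N_2K_1}e^{\theta N_1K_0}.
$$
The matrix $H$ lies in a fixed compact subset of $SL_2(\mathbb R)$ and converges in distribution to $H_{n_0}\cdots H_1$. By equicontinuity, for small $\theta$,
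$$
\mathbb E\log\|Hp\|\ge3\quad\text{for every unit vector }p\in F.\tag{10}
$$

Each round starts with zero delay, so the rounds act on $\mathcal Z$ by i.i.d. linear maps. Call $z$ *slow* if $\|q\|\le\sqrt\theta\,\|p\|$.

**Lemma 5.** *Under Assumptions 1 and 2, let a round take $z$ to $z'$, where $[z]=1$.*

1. *If $z$ is slow, then $\mathbb E\log[z']\ge3/2$ and $\operatorname{Prob}(z'\text{ is not slow})\le C\theta^{s/2}L^s$.*
2. *For every $z$, we have $\mathbb E\log[z']\ge-CL/\theta$ and $\operatorname{Prob}(z'\text{ is slow})\ge c$.*

*Proof.* Call the round *regular* if $L^2\le N\le L^2/\theta$. It has at least two runs, so $\operatorname{Prob}(N<L^2)\le\theta^2L^4$. Also $\operatorname{Prob}(N>L^2/\theta)\le Ce^{-cL^2}$.

Condition on the run lengths of a regular round. We may take $\Delta^0=0$. Applying Lemma 4 to each run in turn gives
$$
\|q'\|_s\le C\theta,\qquad\|p'-Hp\|_s\le C(\|q\|+\sqrt\theta L).\tag{11}
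$$

*Part 1.* Here $\|p\|\ge1/2$, so $\|Hp\|\ge2c_0$ for a constant $c_0>0$. Let $\mathcal G$ be the event that the round is regular, $\|p'-Hp\|\le c_0$, and $\|q'\|\le c_0\sqrt\theta$. By (11) and Markov's inequality, $\operatorname{Prob}(\mathcal G^c)\le C\theta^{s/2}L^s$.

On $\mathcal G$, the point $z'$ is slow and $[z']\ge\|Hp\|/2$. On the complement, Lemma 3 gives
$$
\mathbb E\big[\,|\log[z']|\,;\mathcal G^c\big]\le\frac{CL^3}\theta\operatorname{Prob}(\mathcal G^c)+CL\,\mathbb E[N;N>L^2/\theta].
$$
This tends to zero because $s>2$. Now (10) yields $\mathbb E\log[z']\ge3-\log4-o(1)\ge3/2$.

*Part 2.* The first bound follows from Lemma 3.

By Lemma 2(3) and compactness, some sequence of at most two undelayed updates takes $z$ to a point with $\|p\|\ge c$ and $[z]\le C$. This holds at $\theta=0$, and hence for small $\theta$. With probability at least $1/(2m^2)$, the round starts with these updates and its first run continues after them. Geometric variables are memoryless, so it suffices to treat a starting point with $\|p\|\ge c$ and $[z]\le C$.

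With probability $1-o(1)$, the round is regular and $N_1\ge L^2$. Condition on such run lengths. By (4), $\|w\|_s=O(\theta)$ at the end of every run. Apply (6) to the first run and (5) to the others. This gives $\mathbb Ep'=Hp+o(1)$.

Thus $\mathbb E\|p'\|\ge c$, while $\mathbb E\|p'\|^2\le C$ by (11). The Paley–Zygmund inequality gives $\|p'\|\ge c/2$ with probability bounded below. Finally, $\|q'\|\le c\sqrt\theta/2$ with probability $1-o(1)$, again by (11). ∎

**Theorem 2 (Almost sure divergence).** *Under Assumptions 1 and 2, there is $\theta_0>0$, depending on $m$, the graph, and $\eta$, with the following property. For every $\theta\in(0,\theta_0)$ and every starting point with $[z^0]>0$, almost surely*
$$
\liminf_{k\to\infty}\frac1k\log\|z^k\|>0\qquad\text{and}\qquad\sup_k\|x^k\|=\infty.
$$

*Proof.* Define
$$
V(z)=\log[z]-\frac{L^2}\theta\,\mathbf 1\{z\text{ is not slow}\}.
$$
By Lemma 5 and homogeneity, the expected increase of $V$ over one round is at least
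$$
\tfrac32-C\theta^{s/2-1}L^{s+2}\quad\text{from a slow point},\qquad\frac{cL^2-CL}\theta\quad\text{from any other point}.
$$
Both exceed 1 for small $\theta$. Fix such a $\theta$.

By Lemma 3, the increments have bounded conditional second moments. Let $z^{(j)}$ be the iterate after $j$ rounds. The martingale strong law gives $\liminf_jj^{-1}\log[z^{(j)}]\ge1$ almost surely.

The round lengths are i.i.d. with mean $2n_0/\theta$. In particular, the length of round $j$ is $o(j)$ almost surely. Lemma 3 controls the iterates within that round, so
$$
\liminf_kk^{-1}\log[z^k]\ge\theta/(2n_0).
$$
This proves the first claim.

Suppose $\|x^k\|\le X$ for all $k$. In (1), the running maximum of the $\|z_{ij}^k\|$ grows by at most $2X$ per iteration. In (2),
$$
\bar z^{k+1}=(1-2\beta)\bar z^k+2\beta x^k+2\beta d(k)(\bar z^k-\bar z^{k-1}),
$$
and $\|\bar z^k-\bar z^{k-1}\|\le2\beta(X+\max_{j<k}\|\bar z^j\|)$. So the running maximum of $\|\bar z^k\|$ grows by at most $2X$ per iteration. In either case $\|z^k\|=O(k^2)$, contradicting the first claim. ∎

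**Remark 2.** For each such starting point, Fubini's theorem gives a deterministic delay sequence in $\{0,1\}$ with the same conclusion. The initialization $z^0=0$ of [13, Algorithm 5] is also covered: translating both lines by $(1,0)$ is equivalent to starting from $-(\mathbf 1,0)$.

**Remark 3.** The condition $m\ge3$ for networks is necessary. On a single edge, with $z^*\in\operatorname{Fix}T$, an update satisfies
$$
\|z_{ij}^{k+1}-z_{ij}^*\|\le(1-\alpha)\|z_{ij}^k-z_{ij}^*\|+\alpha\|\hat z_{ji}-z_{ji}^*\|.
$$
The iterates are therefore bounded under all delays.

### 3.2 Linear convergence

We return to general convex functions and allow delays on all links.

**Assumption 3 (Error bound).** $\operatorname{Fix}T\ne\emptyset$, and for some $\mu\in(0,1]$,
$$
\|Sz\|\ge\mu\operatorname{dist}(z,\operatorname{Fix}T)\quad\text{for all }z.
$$

Put $D_k^2=\mathbb E\operatorname{dist}^2(z^k,\operatorname{Fix}T)$.

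**Theorem 3 (Linear convergence).** *Under Assumption 3, let $\tau\ge1$ and $0<\eta\le\min\{1,\mu m/(200\tau)\}$. Then both (1) and (2) satisfy*
$$
D_k^2\le\Big(1-\frac{\eta\mu^2}{16m}\Big)^kD_0^2.
$$

*Proof.* By conditioning, assume the delays are deterministic. Put $r^j=0$ for $j<0$, and define
$$
a_k=\|r^k\|_2,\qquad b_k^2=\frac1\tau\sum_{j=k-\tau}^{k-1}a_j^2,\qquad h=\beta\tau\le\frac\mu{400},\qquad\epsilon=h+\sqrt{\alpha h}\le0.04.
$$
Split each increment $z^{j+1}-z^j$ into its conditional mean $-\beta r^j$ and a martingale difference with second moment at most $\alpha\beta a_j^2$. For deterministic matrices with $\|C_j\|\le1$, this gives
$$
\Big\|\sum_{j=k-\tau}^{k-1}C_j(z^{j+1}-z^j)\Big\|_2\le\epsilon b_k.\tag{12}
$$
The vector $e^k/2$ is such a sum. Hence $\|e^k\|_2\le2\epsilon b_k$. Since $\|Sz^k-r^k\|\le\|e^k\|$, Assumption 3 gives
$$
\mu D_k\le a_k+2\epsilon b_k.\tag{13}
$$

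Let $g^k=z^k-\operatorname{Proj}_{\operatorname{Fix}T}z^k$. This is a nonexpansive function of $z^k$, so $\|g^k-g^{k-\tau}\|_2\le\epsilon b_k$. The martingale part of $e^k$ is orthogonal in $L^2$ to $g^{k-\tau}$. Therefore
$$
\mathbb E\langle g^k,e^k\rangle\le2hb_k(D_k+\epsilon b_k)+2\epsilon^2b_k^2.
$$
Using (13) and $h\le\epsilon$, we obtain
$$
2\mathbb E\langle g^k,e^k\rangle+\mathbb E\|e^k\|^2\le\frac{b_k(a_k+2\epsilon b_k)}{100}+12\epsilon^2b_k^2\le0.005\,a_k^2+0.025\,b_k^2.
$$

Apply Lemma 1 with $z^*=z^k-g^k$. By (13), $\mu^2D_k^2/8\le a_k^2/4+\epsilon^2b_k^2$. Since $\alpha\le1/2$, it follows that
$$
D_{k+1}^2\le\lambda D_k^2-\frac\beta5\Big(a_k^2-\frac12b_k^2\Big),\qquad\lambda=1-\frac{\beta\mu^2}8.
$$
Multiply by $\lambda^{-k-1}$ and sum over $k<K$. Because $\lambda^\tau\ge1-h\mu^2/8\ge1/2$,
$$
\sum_{k<K}\lambda^{-k-1}b_k^2\le2\sum_{k<K}\lambda^{-k-1}a_k^2.
$$
Thus $\lambda^{-K}D_K^2\le D_0^2$. ∎

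**Remark 4.** Each problem of Section 2.2 is linear and satisfies an error bound. It therefore converges for small enough $\eta$, so the angle in Theorem 2 must depend on the step size.

### 3.3 Tightness of the step size

**Theorem 4.** *There are absolute constants $C_0,m_0,\mu_0>0$ with the following property. Let $0<\mu\le\mu_0$ and $m\ge m_0$. Consider (2) with $m$ even, or (1) on a star with $m$ odd. There are a planar feasibility problem satisfying Assumption 3 and a starting point with $D_0>0$ such that, for all $\eta\in(0,2)$ and $\tau\ge1$:*

1. *If $\eta\ge C_0\mu m/\tau$, then $\limsup_kD_k^{1/k}>1$ for some deterministic delays bounded by $\tau$, with $k-d(k)$ nondecreasing.*
2. *With zero delays, $D_k^2\ge(1-C_0\eta\mu^2/m)^kD_0^2$.*

*Proof.* All constants in this proof are absolute. Put $\theta=2\mu$. For (2), give $\ell_\theta$ to half of the agents and $\ell_0$ to the rest. For (1), give $\ell_\theta$ to half of the leaves and $\ell_0$ to all other agents. The links from the $\ell_\theta$-leaves to the center share one delay $d(k)$, and the other links have none.

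*Step 1: the error bound.* The maps $R$ and $W$ are reflections in subspaces $\mathcal U$ and $\mathcal V$ with $\mathcal U\cap\mathcal V=\{0\}$. Let $\phi$ be their least principal angle. The principal-angle decomposition gives
$$
\|Sz\|=2\|(\operatorname{Proj}_{\mathcal U}-\operatorname{Proj}_{\mathcal V})z\|\ge2\sin\phi\,\operatorname{dist}(z,\operatorname{Fix}T).
$$
For (2), $\sin^2\phi=\lambda_{\min}(I-\frac12(Q_0+Q_\theta))=\sin^2(\theta/2)$.

For (1), a unit vector $z\in\mathcal U$ has $z_{ij}=x_i$, with $x_i$ on the line of agent $i$. Denote the center by $o$. Cauchy–Schwarz gives
$$
\operatorname{dist}^2(z,\mathcal V)=\frac12\sum_{j\ne o}\|x_o-x_j\|^2\ge\frac12\Big(1-\sqrt{\tfrac{1+\cos^2\theta}2}\Big)\ge\frac{\sin^2\theta}8.
$$
In both cases $2\sin\phi\ge\theta/2=\mu$ for small $\theta$.

*Step 2: reduction.* The mean $\zeta^k=\mathbb Ez^k$ satisfies
$$
\zeta^{k+1}=\zeta^k-\beta r^k=G\zeta^k+\beta Te^k,\qquad G=I-\beta S,\qquad e^k=\beta B\sum_{j=k-d(k)}^{k-1}r^j,\tag{14}
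$$
where $r^k$ and $e^k$ now denote means.

Restrict to vectors invariant under permutations within each half. Up to a common scaling of norms, $T$ and $B$ become the matrices of Section 2.2 for two agents in case (2), and for the three-vertex path in case (1). Set the discarded variables to zero and work in the corresponding $\mathcal Z$. The number $m$ now enters only through $\beta$.

In both reduced systems $F_*=\{0\}$. By Lemma 2(1) and first-order perturbation theory, $T$ has an invariant plane $F_\theta$ converging to $F$. On it, $T=e^{\omega J}$ with $\omega=\kappa\theta+O(\theta^2)$, where $J$ now denotes a quarter turn of $F_\theta$. The other eigenvalues stay bounded away from 1.

In particular, $\mathcal Z$ lies in the range of $S$, which is orthogonal to $\operatorname{Fix}T$. Jensen's inequality gives $D_k/D_0\ge\|\zeta^k\|/\|\zeta^0\|$. We start from a nonzero point of $F_\theta$.

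The matrix $G$ is normal, and each eigenvalue $\sigma$ of $S$ satisfies
$$
|1-\beta\sigma|^2=1-\beta(1-\beta)|\sigma|^2.
$$
Since $|\sigma|\le\omega$ on $F_\theta$, this proves part 2. It also gives $\|G^kq\|\le e^{-c\beta k}\|q\|$ for $q\perp F_\theta$. On $F_\theta$ we have $G^k=e^{k\beta\omega J}+O(k\beta\omega^2)$.

The compression of $B$ to $F$ is $\operatorname{diag}(2,0)$ in case (2) and $\operatorname{diag}(1/4,1/2)$ in case (1). Hence its compression to $F_\theta$ has eigenvalue gap $\delta\ge1/5$.

*Step 3: one revolution.* Let $h_0$ be a small constant, chosen below. Take $m_0\ge2/h_0$, so that $\beta\le h_0/2$. If $\beta\tau>h_0$, replace $\tau$ by $\lfloor h_0/\beta\rfloor$. Put $h=\beta\tau$. Then $h\le h_0$ and $h\ge\min\{C_0\mu,h_0\}/2$. Taking $C_0$ large and $\mu_0$ small ensures $\omega\le h_0h$.

Suppose $\zeta^0=p+q$, where $p\in F_\theta$ is a unit vector, $q\perp F_\theta$, and $\|q\|\le\sqrt h\,\omega$. Define
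$$
N=\Big\lceil\frac{2\pi}{\beta\omega}\Big\rceil,\qquad t_k=k\beta\omega,\qquad p(t)=e^{tJ}p,\qquad\varphi(t)=-\langle BJp(t),p(t)\rangle.
$$
Then $\varphi(t)=\frac\delta2\sin(2t+\psi)$ for some $\psi$. Set $d(0)=0$. For $0<k<N$, set
$$
d(k)=\begin{cases}\min\{\tau,\ d(k-1)+1\}&\text{if }\varphi(t_k)>0,\\0&\text{otherwise.}\end{cases}
$$

Let $r_*=\max_{k<N}\|r^k\|$, so that $\|e^k\|\le2hr_*$. By (14),
$$
\zeta^k=G^k\zeta^0+\beta\sum_{j<k}G^{k-1-j}Te^j.\tag{15}
$$
Step 2 gives $\beta\sum_{j<N}\|SG^j\|\le\beta N\omega+C\le C$. Hence
$$
r^k=S\zeta^k-Te^k=G^kS\zeta^0+O(hr_*).
$$
For small $h_0$, this implies $r_*=O(\omega)$, and then
$$
r^k=-\omega Jp(t_k)+O(\sqrt h\,\omega),\qquad e^k=-\beta d(k)\,\omega BJp(t_k)+O(h^{3/2}\omega).
$$

Pairing (15) with $p(t_N)$ yields
$$
\langle\zeta^N,p(t_N)\rangle=1+\beta\omega\sum_{k<N}\beta d(k)\varphi(t_k)+O(h^{3/2}+\omega).
$$
We have $\beta d(k)=h\,\mathbf 1\{\varphi(t_k)>0\}$ except at $O(\tau)$ indices, which contribute $O(h^2\omega)$. Since $\int_0^{2\pi}\max\{\varphi,0\}\,dt=\delta$, comparison with this integral gives
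$$
\langle\zeta^N,p(t_N)\rangle=1+\delta h+O(h^{3/2}+\omega)\ge1+h/10
$$
when $h_0$ is small enough.

By (15), the component of $\zeta^N$ orthogonal to $F_\theta$ has norm at most
$$
e^{-c/\omega}\|q\|+Ch\omega\le\sqrt h\,\omega.
$$
After normalization, $\zeta^N$ thus satisfies the hypothesis imposed on $\zeta^0$. Repeat the construction, starting each revolution with zero delay. We get $\|\zeta^{jN}\|\ge(1+h/10)^j$, which proves part 1. ∎

**Corollary 1.** *In the settings of Theorem 4, let $\tau\ge1$ and $0<\varepsilon\le1/2$. Let $K$ be the least integer for which one constant step size in $(0,2)$ guarantees $D_k^2\le\varepsilon D_0^2$ for all $k\ge K$, all problems satisfying Assumption 3, all starting points, and all activation-independent delays bounded by $\tau$. Then*
$$
K=\Theta\Big(\Big(\frac m{\mu^2}+\frac\tau{\mu^3}\Big)\log\frac1\varepsilon\Big).
$$

*Proof.* Theorem 3 gives the upper bound. Theorem 4(1) forces $\eta<\min\{2,C_0\mu m/\tau\}$, and Theorem 4(2) then gives the lower bound. ∎

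**Remark 5.** Without delay, Lemma 1 and Theorem 4(2) give complexity $\Theta(m\mu^{-2}\log(1/\varepsilon))$. In these settings, delay therefore costs only a constant factor exactly when $\tau=O(\mu m)$.

## 4 Conclusion

For iterations (1) and (2), bounded delays and independent uniform activations do not guarantee convergence. A delay alternating randomly between 0 and 1 can cause almost sure divergence at arbitrarily small constant step sizes. A global error bound restores linear convergence, and the resulting step size has optimal order in the shared-memory and star settings of Theorem 4. We have not determined how the optimal constant depends on a general graph.

## Appendix A. Derivation of (1) and (2)

Write $\mathsf z$ for the dual variables of [13].

In its Algorithm 5, agent $i$ minimizes
$$
f_i(x)+\Big\langle\sum_{j\sim i}\hat{\mathsf z}_{ij,j},x\Big\rangle+\frac{\gamma\nu_i}2\|x\|^2
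$$
and subtracts $\eta\big((\hat{\mathsf z}_{ij,i}+\hat{\mathsf z}_{ij,j})/2+\gamma x\big)$ from $\mathsf z_{ij,i}$. It is the only writer of $\mathsf z_{ij,i}$, so its own copy is current. Setting $z_{ij}=-\mathsf z_{ij,i}/\gamma$ gives (1).

In its Algorithm 4, the cache is $y=-\frac1{\gamma m}\sum_i\mathsf z_i$. An update minimizes
$$
f_i(x)-\langle\hat{\mathsf z}_i+2\gamma\hat y,x\rangle+\frac\gamma2\|x\|^2
$$
and adds $\eta\gamma(\hat y-x)$ to $\mathsf z_i$. Setting $z_i=-\mathsf z_i/\gamma$, with a current block and a delayed cache, gives (2).
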